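# Polylogarithmic Localization Error in Well-Spaced Sensor Networks with Small Zero-Mean Noise of Unknown Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sensor network localization (SNL) from noisy ranges typically deteriorate as the network grows. We show that, for random errors, almost none of this deterioration is necessary. Consider any well-spaced deployment in a cube, with a sensing range that is a sufficiently large constant multiple of the spacing, so that degrees are bounded. Each squared range is measured once. The errors are independent, have mean zero, and have variance below a constant independent of the network size. Their distributions are unknown and may differ between links. We construct a polynomial-time estimator that recovers every position, up to a common rigid motion, with root-mean-square error polylogarithmic in the number of hops. Three well-spread anchors fix this motion in the plane, where some logarithmic growth is unavoidable. In contrast, on a square grid, the Nash equilibrium (NE) that minimizes the potential of the standard localization game has error at least linear in the number of hops.

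## I. INTRODUCTION

The data collected by a wireless sensor network are useful only if the sensors can be located. Usually a few anchors know their coordinates, and the other sensors measure distances to their neighbors. The SNL problem is to compute all positions from this information.

Xu et al. [1] model the problem as a potential game whose potential is the sum of squared residuals in the squared distances. Building on Anderson et al. [2], they show that its minimizer is close to the true configuration when the graph is generically globally rigid and the range and anchor errors are small enough. The admissible noise and the error constants depend on the network in an unspecified way.

For a large network this dependence is the main issue. The explicit constants obtained for lateration graphs in [3] can be exponential in the number of sensors. Javanmard and Montanari [4] prove polynomial bounds for random geometric graphs of at least logarithmic degree under adversarial errors. They observe that such errors can imitate a dilation, which forces a position error proportional to the diameter. They list independent zero-mean errors in the squared distances as their first open direction.

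For random errors one hopes for much more. If relative position *vectors* are measured, the problem is linear and the variance grows logarithmically with distance on planar lattice-like networks [5]. Fisher-information bounds for range-based networks also scale logarithmically [6]. These are lower bounds, however. With a bounded number of measurements per sensor, a nonlinear estimator typically has a local bias that does not vanish, as in the incidental-parameter problem [7]. This bias accumulates from hop to hop, and it depends on the unknown geometry and noise distributions.

The main objective of this paper is to remove this accumulation. For well-spaced disk networks with a sufficiently large constant range, we prove a noise threshold independent of the network size and a polylogarithmic error bound below it. Only independence, zero mean and a variance bound are required of the noise. We know of no earlier subpolynomial error bound in this setting. We also prove that the minimizer of the potential in [1] does not achieve such a bound.

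Several ingredients are known: Cayley–Menger relations for correcting noisy distances [8], barycentric coordinates for localization [9], multiscale estimation on grids [10], unbiased estimation by self-avoiding products [11], and one-step corrections with sample splitting. The new ingredient is a class of virtual networks that stays *exactly* unbiased under coarsening, and in which the redundancy spent at one scale can be regenerated at the next. This is what allows the degree to remain bounded.

## II. PROBLEM FORMULATION

### A. Network model

Consider $N$ non-anchor sensors and $M$ anchors, with actual positions $x_i^\star\in\mathbb R^n$, $n\ge2$. Both kinds are called sensors. Write $d_{ij}^\star=|x_i^\star-x_j^\star|$.

**Assumption 1.** The sensors lie in $\Omega=[0,L]^n$. Every point of $\Omega$ is within distance $1$ of a sensor, and distinct sensors are at least $\kappa_0>0$ apart. The link set $\mathcal E$ consists of the pairs with $d_{ij}^\star\le R$.

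The deployment is otherwise arbitrary. Degrees are $O(R^n)$, and the hop diameter is of order $H=L/R$.

### B. Noisy SNL problem

Each link provides one measurement
$$d_{ij}^2=d_{ij}^{\star2}+\mu_{ij}.$$

**Assumption 2.** The $\mu_{ij}$ are independent, with $\mathbb E\mu_{ij}=0$ and $\mathbb E\mu_{ij}^2\le\sigma^2$.

Anchor $l$ also reports the position $x_l^\star+\epsilon_l$. An estimator receives the graph, the measurements, these reports, and the numbers $n,\kappa_0,L,R,\sigma$.

### C. Potential game formulation

In the game of [1], non-anchor sensor $i$ chooses $x_i$ to minimize the terms containing $x_i$ in
$$\Phi(\boldsymbol x)=\sum_{(i,j)\in\mathcal E}\big(|x_i-x_j|^2-d_{ij}^2\big)^2 .$$
Anchors stay at their reported positions. We take $\mathbb R^n$ as the strategy set. Every global minimizer $\boldsymbol x^\Diamond$ of $\Phi$ is an NE.

### D. Errors of the solution in large networks

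We address two questions.

1. Is there a noise level, independent of $L$, below which the position error grows more slowly than every power of $H$?
2. Does $\boldsymbol x^\Diamond$ have this property?

We write $|\cdot|$ for Euclidean norms and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. Unless stated otherwise, positive constants $c,C$ depend only on $n$ and $\kappa_0$, and may change from line to line. Rigid motions include reflections. Running time counts real arithmetic operations and matrix factorizations.

## III. NOISE THRESHOLD AND LOCALIZATION ERROR

The following theorem answers the first question. Its proof is completed in Appendix IV.

**Theorem 1.** There are constants $R_0,\sigma_0,C>0$ and a polynomial-time estimator $\hat{\boldsymbol x}$ with the following property. Let Assumptions 1 and 2 hold, with
$$R\ge R_0,\qquad H\ge4,\qquad 0<\sigma\le\sigma_0R^2 .$$
Then there is a rigid motion $\mathcal T$, depending on the deployment and the range measurements, such that
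$$\max_i\|\hat x_i-\mathcal Tx_i^\star\|_2\le C\,\frac{\sigma}{R}\,(\log H)^C. \tag{1}$$

The factor $\sigma/R$ is the order of the error in one range of length $R$. The estimator uses no anchor reports. They can be used afterwards to fix the rigid motion.

**Corollary 1.** Suppose in addition that the empirical covariance of the actual anchor positions is at least $\lambda L^2I$, with $\lambda>0$. Let the $\epsilon_l$ be independent of each other and of the range errors, with mean zero and $\|\epsilon_l\|_2\le\tau$. After least-squares rigid alignment of $\hat{\boldsymbol x}$ with the reports,
$$\max_i\|\hat x_i-x_i^\star\|_2\le\frac C\lambda\Big(\frac\sigma R(\log H)^C+\frac{\tau}{\sqrt M}\Big).$$

The next result answers the second question negatively, and shows that a logarithmic factor is necessary in the plane. The proof is given in Appendix V.

**Theorem 2.** Let $n=2$ and $\kappa_0\le1/2$, and fix $R\ge2$ with $R^2$ not an integer. Place the sensors at the integer points of $[0,L]^2$, and let the $\mu_{ij}$ be independent $\mathcal N(0,\sigma^2)$. There are $c,\sigma_1>0$, depending on $R$, such that the following hold for each $0<\sigma\le\sigma_1$ and all sufficiently large integers $L$.

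i) Let $(0,0),(1,0),(0,1)$ be exact anchors. With probability at least $1/2$, for every global minimizer $\boldsymbol x^\Diamond$ and every rigid motion $\mathcal T$, the average of $|x_i^\Diamond-\mathcal Tx_i^\star|$ over the sensors within distance $R$ of $\partial\Omega$ is at least $c\sigma^2L$.

ii) Let the four corners be exact anchors. There is a second deployment satisfying Assumption 1, with the same graph and anchors, such that every estimator has $\max_i\|\hat x_i-x_i^\star\|_2\ge c\sigma\sqrt{\log L}$ on one of the two deployments.

**Remark 1.** Assumption 2 allows Gaussian and heavy-tailed errors, so a large network may contain many grossly wrong measurements. Independent zero-mean errors in the ranges themselves are covered if their variances are known and their fourth moments are small: square each range and subtract its variance.

## IV. THE ESTIMATOR

Equip $\mathbb R^{n+2}$ with the nondegenerate bilinear form
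$$\langle(\alpha,x,\beta),(\alpha',x',\beta')\rangle=\alpha\beta'+\alpha'\beta-2x\cdot x'.$$
Put $Z(x)=(1,x,|x|^2)$ and $\infty=(0,0,1)$. Then
$$\langle Z(x),Z(x')\rangle=|x-x'|^2,\qquad\langle Z(x),\infty\rangle=1,\qquad\langle\infty,\infty\rangle=0 .$$
Moving the origin to $p$ acts by the form-preserving map
$$(\alpha,x,\beta)\mapsto(\alpha,\;x-\alpha p,\;\beta-2p\cdot x+\alpha|p|^2). \tag{2}$$
Multiplying the unit of length by $K$ acts by $(\alpha,x,\beta)\mapsto(\alpha,x/K,\beta/K^2)$. A constant $\kappa>0$ is fixed in Appendix I.

**Definition 1 (level).** A *level of scale $\ell$* is a finite set of *nodes*. Each node $v$ has a known *home* sensor and a known probability distribution on the sensors. In units of $\ell$, the homes are $\kappa$-separated and $1$-dense in $\Omega$, and each distribution is supported within $\kappa/4$ of its home. We write $z_v$ and $Z_v$ for the means of $x_i^\star$ and $Z(x_i^\star)$ under this distribution.

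Distances between nodes mean distances between their homes.

**Definition 2 (unbiased network).** An *unbiased network* on a level has two *copies* of each node. It has a random *reading* $Y_{u\infty}$ for each copy $u$. It has *range* $\rho$ if it also has a reading $Y_{uu'}=Y_{u'u}$ whenever $u,u'$ are copies of distinct nodes at distance at most $\rho$. We require:

- **(U1)** There are deterministic vectors $X_u$ with $\mathbb EY_{uu'}=\langle X_u,X_{u'}\rangle$ and $\mathbb EY_{u\infty}=\langle X_u,\infty\rangle$.
- **(U2)** The families of readings within disjoint sets of copies are independent.

It has *accuracy* $s$ if all readings have variance at most $s^2$, and $|X_u-Z_v|\le s$, in coordinates with origin $z_v$, for each copy $u$ of $v$. It is *normalized* if also $\|Y_{u\infty}-1\|_2\le s^2$ for all $u$.

Readings that share a copy may be dependent. This is harmless because our formulas use each copy at most once per monomial. One copy can therefore supply many readings at the next level.

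The estimator rests on three lemmas, proved in Appendices II and III. They involve constants $\rho_1\le\rho_2$, $K_0$, $K_1$ and $\gamma>0$. In Lemmas 2 and 3, $s$ is below a small constant, and the side of $\Omega$ in the new units exceeds a large constant. All constructions take polynomial time.

**Lemma 1 (initialization).** Under the hypotheses of Theorem 1, the measurements yield an unbiased network of scale $cR$, range $\rho_1$ and accuracy $C\sigma/R^2$, whose nodes are individual sensors.

**Lemma 2 (range extension).** An unbiased network of scale $\ell$, range $\rho_1$ and accuracy $s$ yields a normalized one on a subset of its nodes, of scale $K_1\ell$, range $\rho_2$ and accuracy $Cs$.

**Lemma 3 (averaging).** Consider a normalized unbiased network of scale $\ell$, range $\rho_2$ and accuracy $s$. Let $K_0\le K\le s^{-\gamma}$.

i) It yields an unbiased network of scale $K\ell$, range $\rho_1$ and accuracy $Cs/K$.

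ii) In the new units, for each old node $u$ and new node $v$ at distance at most $\rho_1$, it yields an estimate of $\langle Z_u,Z_v\rangle$ with $L^2$ error at most $Cs(\log K)/K$.

**Algorithm 1.** Here $C_0$ is a large constant, and $L'$ is the side of $\Omega$ in the current units.

1. Apply Lemma 1.
2. While $L'\ge C_0K_0K_1$, apply Lemma 2. Then apply Lemma 3 with $K=\min\{s^{-\gamma},L'/C_0\}$, using the updated $s$ and $L'$.
3. Locate the boundedly many nodes of the last level by classical scaling.
4. Descend through the levels, locating each node as an affine combination of nearby nodes of the level above.

Each round multiplies the physical error $\ell s$ by a constant. The scale grows doubly exponentially, so there are only $O(\log\log H)$ rounds.

## V. CONCLUDING REMARKS

We have shown that well-spaced disk networks of any size, with a sufficiently large constant range, can be localized with polylogarithmic error from one measurement per link. The errors in the squared ranges need only be independent and centered, with sufficiently small variance. Minimizing the potential of the localization game does not achieve this.

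Our constants are large, and the estimator is not proposed as a practical method. It remains open whether the exponent in (1) can be reduced to $1/2$ in the plane under Assumption 2, and whether a simple distributed game can achieve the same bound.

## APPENDIX I: GEOMETRIC AND ALGEBRAIC TOOLS

### A. Rough distances

**Lemma 4.** From the graph alone one can compute numbers $\tilde d_{ij}$ with $d_{ij}^\star/\Lambda\le\tilde d_{ij}\le\Lambda d_{ij}^\star$, where $\Lambda$ depends only on $n,\kappa_0$.

*Proof.* Put $t=d_{ij}^\star$. For an unlinked pair, take $R$ times the hop distance. This is at least $t$. Following the segment in steps of length $R-2$ shows that it is at most $Ct$.

For a linked pair, take $1+R^{1-n}m$, where $m$ is the size of the symmetric difference of the closed neighborhoods. These $m$ sensors lie in a spherical shell of thickness $2t$, so $m\le CR^{n-1}t$.

For the lower bound, let $e=(x_j^\star-x_i^\star)/t$. Since $L\ge4R$, the cube contains an orthant of the ball of radius $2R$ about $x_i^\star$. For a unit vector $w$,
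$$|Rw-te|^2-R^2=-2Rt\big(w\cdot e-t/(2R)\big).$$
The orthant contains a cap of directions of fixed size on which the last factor has constant sign and modulus at least $c$. Over this cap, the symmetric difference of the two balls contains a shell piece of thickness $ct$. For $t\ge C$ it contains $cR^{n-1}t$ disjoint unit balls, each holding a sensor. For $t\le C$ use $\tilde d_{ij}\ge1$. ∎

We call $\tilde d$ the *rough distance*. Put $\kappa=1/(2\Lambda^2)$, enlarging $\Lambda$ so that $\kappa\le\kappa_0$. All combinatorial choices below use only rough distances, so they are deterministic.

### B. Thinnings, stations and frames

Given a $(K/2)$-dense set of nodes, with $K\ge2$, a *$K$-thinning* is a maximal subset with pairwise rough distances above $K/(2\Lambda)$. It is $\kappa K$-separated and $K$-dense, so it is a level of $K$ times the scale.

Given an integer $J\ge16$, take a $q$-thinning with $q=q(J)$ large, and call its elements *centers*. The *station* of a center consists of the nodes at rough distance at most $\kappa q/(8\Lambda)$ from it. Stations are disjoint, and each has at least $cq^n$ nodes. At most $Cq^{n-1}$ of a station's points $z_v$ lie within distance $1$ of any hyperplane. Here $c,C$ do not depend on $q$.

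We can therefore set aside in each station its center, one spare node, and $J$ disjoint sets of more than $Cq^{n-1}$ other nodes. These sets are called *frames*. Choosing vertices successively shows that each frame contains a simplex of volume at least $1/n!$.

Two stations are *adjacent* if their centers have rough distance at most $3\Lambda q$. We use three facts.

- Centers within distance $3q$ are adjacent.
- Nodes in equal or adjacent stations are within $\rho(J):=4\Lambda^2q$.
- For a compact connected $\Gamma\subset\Omega$, the stations with centers within $2q$ of $\Gamma$ form a connected set.

A node outside the stations is attached to a center at least rough distance from it. It is within $\rho(J)$ of every node of that station.

### C. Disjoint polynomials

Consider square-integrable variables $\xi_1,\dots,\xi_m$. Each is a function of the readings within a nonempty set of copies, its *support*. A polynomial $F(\xi)$ is *disjoint* if the factors of each monomial have pairwise disjoint supports.

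**Lemma 5.** If $F$ is disjoint, then $\mathbb EF(\xi)=F(\mathbb E\xi)$. Suppose also that $|F|\le b$ on the complex polydisc of radius $r$ about $\xi^\star$, and $\|\xi_j-\xi_j^\star\|_2\le\eta\le r/(2m)$. Then
$$\big\|F(\xi)-F(\xi^\star)-dF_{\xi^\star}(\xi-\xi^\star)\big\|_2\le2b(m\eta/r)^2 .$$

*Proof.* By (U2), the factors of each monomial are independent. The same holds for the Taylor expansion at $\xi^\star$. It has at most $m^j$ terms of degree $j$. Each has coefficient at most $br^{-j}$, by Cauchy's estimate, and hence $L^2$ norm at most $b(\eta/r)^j$. Sum over $j\ge2$. ∎

### D. Relays and chains

For a copy $u$ of $v$, write $Z_u=Z_v$ and $z_u=z_v$. The *ideal data* are $Y_{uu'}=\langle Z_u,Z_{u'}\rangle$ and $Y_{u\infty}=1$. We always set $Y_{\infty\infty}=0$ and $X_\infty=Z_\infty=\infty$. Readings at bounded distance differ from the ideal data by $O(s)$ in $L^2$.

A *relay* is a pair $(U,S)$ of different frames of one station, with $\infty$ adjoined to both. Let $U'\subset U$ and $S'\subset S$ range over the subsets consisting of $\infty$ and $n+1$ nodes. Let $Y_{S'U'}$ be the square matrix of readings between *first* copies. Given weights $\omega$, put
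$$A=\sum\omega_{S'U'}\det Y_{S'U'},\qquad B=\sum\omega_{S'U'}\operatorname{adj}Y_{S'U'},$$
where each adjugate is padded with zeros to a $U\times S$ matrix. For arbitrary readings,
$$Y_{\infty U}B=A\,e_\infty^T,\qquad BY_{S\infty}=A\,e_\infty. \tag{3}$$
If the readings are exact inner products of any vectors $X_u$, then
$$\sum_{\alpha\in U,\ \beta\in S}\langle X,X_\alpha\rangle B_{\alpha\beta}X_\beta=AX\qquad\text{for all }X. \tag{4}$$
Indeed, for each $(S',U')$ this is Cramer's rule when both sets are bases, and the general case follows by continuity.

The vector $m^\star$ of ideal determinants has $|m^\star|\ge1$, by the simplex property. Let $\tilde m$ be the vector of determinants formed from *second* copies, and set
$$\omega=\tilde m/\max\{1,|\tilde m|^2\}.$$
By Lemma 5, $\omega$ is within $O(s)$ in $L^2$ of its ideal value $m^\star/|m^\star|^2$. At the ideal data, $A=1$. We treat the entries of $\omega$ as variables supported on the second copies.

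An *owner* $t$ has its own relay in each station of a connected set, its *territory*. Let $A_t$ be the product of $A$ over these relays, and $w_t=\mathbb EA_t$. Take a copy $u$ of a node outside the relays, and a simple path in the territory from its station to a *root* station. Its *chain* is the row vector
$$c_t(u)=\frac{Y_{uU_1}B_1Y_{S_1U_2}B_2\cdots Y_{S_{k-1}U_k}B_k}{A_1\cdots A_k}.$$
For two owners with a common root, where their relays have exit frames $S,S'$, define
$$P_{tt'}(u,u')=A_tA_{t'}\;c_t(u)\,Y_{SS'}\,c_{t'}(u')^T. \tag{5}$$

For $u\ne u'$ this is a disjoint polynomial. The denominators cancel, and the minors in $B_{\alpha\beta}$ omit the copies $\alpha,\beta$ used by the neighboring factors. By (4), on exact inner products and for all weights,
$$P_{tt'}(u,u')=A_tA_{t'}\langle X_u,X_{u'}\rangle. \tag{6}$$
Lemma 5 therefore gives $\mathbb EP_{tt'}(u,u')=w_tw_{t'}\langle X_u,X_{u'}\rangle$.

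Suppose the territories have diameter $O(K)$, with $K\ge2$. Then there are at most $K^C$ factors. By (4), every product of consecutive ideal factors is $O(K^2)$. Expanding in the perturbed factors gives the following bound.

**(S)** On a polydisc of radius $K^{-C}$ about the ideal data, $A_t$, $c_t(u)$ and $P_{tt'}$ are bounded by $K^C$.

### E. Plug-in estimates

Suppose a formula is $b$-Lipschitz within distance $r$ of the ideal data, and its ideal value lies in a known closed convex set of diameter $D$. Project its output onto that set, choosing any point of the set where the formula is undefined. The error is then always at most $b+D/r$ times the data error. We call this *clipping*. It requires no independence.

**(P1)** Consider a connected set of stations of diameter $O(K)$, using one copy of each node. Let $\eta$ be the largest deviation of the readings used from the ideal data. Compute $\omega$ from these same readings, and evaluate (5) divided by $A_tA_{t'}$, with frames avoiding the two endpoints. By (S) and clipping, this gives each $\langle Z_u,Z_v\rangle$, including $u=v$, within $K^C\eta$. We have
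$$|z_u-z_v|^2=\langle Z_u,Z_v\rangle-\tfrac12\langle Z_u,Z_u\rangle-\tfrac12\langle Z_v,Z_v\rangle .$$
For any set of these points containing a frame, classical scaling and clipping then give the points, up to a rigid motion, within $K^C\eta$. This is the usual perturbation bound for factoring the centered Gram matrix, whose $n$ nonzero eigenvalues lie in $[1,K^C]$; see [12].

**(P2)** Let $(U,S)$ be a relay, and let $Z=(1,z,\beta)$ be bounded in coordinates centered at its station. Suppose $\langle Z,Z_U\rangle$ and $\langle Z_S,Z_U\rangle$ are estimated with $L^2$ error $\eta$. Evaluating $\langle Z,Z_U\rangle B$ from these estimates and clipping gives bounded coefficients $\hat b$, with
$$\|\hat b-b\|_2\le C\eta,\qquad Z=\sum_{v\in S}b_vZ_v .$$
We clip so that the entries other than $\hat b_\infty$ sum to one, as those of $b$ do.

## APPENDIX II: PROOFS OF LEMMAS 1 AND 2

*Proof of Lemma 1.* Thin the sensors by the factor $R/R_1$, where $R_1$ is a large constant and $R_0\ge2R_1$. In the new units, all pairs within distance $R_1$ are linked. Their measurements $Y$ are independent and unbiased, with standard deviation at most $s=\sigma R_1^2/R^2$. Put $Y_{u\infty}=1$.

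Form stations and take their centers as nodes. Give each of the two copies of a center $v$ its own relay $(U,S)$. Apply (P2) to $Z_v$, using the links from $U$ to $S\cup\{v\}$, to obtain $\hat b$. The reading between copies of different centers is $\hat b\,Y_{SS'}\hat b'^T$. The reading against $\infty$ is $1$.

The three factors use disjoint sets of links. Hence (U1) holds with
$$X=\sum_{a\in S}(\mathbb E\hat b_a)Z_a=Z_v+O(s),$$
and the variances are $O(s^2)$. Disjoint sets of copies use disjoint sets of links, which gives (U2). Taking $R_1$ large gives range $\rho_1$, and makes the side of $\Omega$ exceed any required constant. ∎

*Proof of Lemma 2.* We show that one constant $\rho_1$ works for every target range $\rho_2\ge1$, with $K_1$ and $C$ depending on $\rho_2$. The value of $\rho_2$ is fixed in Appendix III. Form stations, and let the new nodes be a $K_1$-thinning of the centers.

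*Routing.* We need connected territories $T_v$, each containing the station of its new node $v$, with two properties.

- $T_v$ meets $T_{v'}$ whenever $v,v'$ have rough distance at most $\Lambda\rho_2K_1$.
- Each station lies in at most $J_0$ territories, where $J_0$ is independent of $\rho_2$ and $q$.

First consider $D$ points of the unit cube that are $\delta$-separated. Join every pair by a polygonal arc, with the arcs in general position. Split each arc at a point that is not a crossing, and give each piece to its endpoint. This gives $D$ compact connected sets that meet pairwise, with no point in three of them.

There is a $\delta'(D,\delta)>0$ such that the sets can be chosen with no point within $\delta'$ of three of them. Indeed, a solution for one configuration serves nearby configurations after short segments are added, and the space of configurations is compact.

Put $K'=2\Lambda^2\rho_2K_1$ and take a $K'$-thinning of the new nodes. For each of its elements, form the group of new nodes at rough distance at most $2\Lambda K'$ from it. Every required pair lies in a group. Each group lies in a subcube of $\Omega$ of side between $K_1$ and $4\Lambda^2K'$. After rescaling this subcube, $D$ and $\delta$ are controlled by $\rho_2$ alone.

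Replace each of the connected sets by the stations with centers within $2q$ of it. For $K_1$ large, no station is used more than twice by a group. Such a routing can be found by a search of constant size within rough distance $CK'$ of the group. Each station is that close to a bounded number of groups, independently of $\rho_2$ and $q$. Taking unions over the groups gives the territories. We set $J=\max\{16,8J_0\}$ and $\rho_1=\rho(J)$.

*Readings.* Let $a$ be the $i$-th copy of a new node $v$. Give it two owners $t_1,t_2$ with territory $T_v$. Let $u_1$ and $u_2$ be the old $i$-th copies of $v$ and of the spare node in its station. Put
$$\alpha_j=A_{t_j}Y_{u_j\infty},\qquad\pi_1=1,\qquad\pi_2=1-\alpha_1 .$$
With primes referring to a copy $a'$ of another new node, define
$$Y^{\rm new}_{aa'}=\sum_{j,k}\pi_j\pi_k'P_{t_jt_k'}(u_j,u_k'),\qquad Y^{\rm new}_{a\infty}=\sum_j\pi_j\alpha_j .$$
These are disjoint polynomials. By (6), property (U1) holds with
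$$X_a=w_{t_1}X_{u_1}+(\mathbb E\pi_2)\,w_{t_2}X_{u_2}=Z_v+O(s).$$
Different new copies own disjoint sets of old copies, so (U2) holds. Lemma 5 gives variances $O(s^2)$.

Finally, $1-Y_{a\infty}^{\rm new}=(1-\alpha_1)(1-\alpha_2)$ is a product of independent variables of $L^2$ norm $O(s)$. After the change of units, the network is normalized with accuracy $Cs$. ∎

## APPENDIX III: PROOF OF LEMMA 3

We work in the old units until the last step.

### Step 1: Allocation

Form stations, and let the new nodes be a $K$-thinning of the centers. The *sources* of a new node $v$ are the centers at rough distance at most $\kappa K/(8\Lambda)$ from it. There are at least $cK^n$ of them, and different new nodes have disjoint sources. Give $v$ the average of their distributions, so that $Z_v$ is the average of their vectors. This defines a level of $K$ times the scale.

Let $T_v$ be the connected component of the station of $v$ among the stations at rough distance at most $C_1K$. Choose $C_1$, depending only on $n,\Lambda,\rho_1$, so that the following holds whenever $v,v'$ have rough distance at most $\Lambda\rho_1K$. Their sources lie in a cube $Q\subset\Omega$ of side between $K$ and $C_1K$, and all stations with centers within $2q$ of $Q$ belong to $T_v\cap T_{v'}$.

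The number of territories containing a station is bounded independently of $q$ and $K$. We can thus fix $J$, and $\rho_2=\rho(J)\ge\rho_1$, so that each copy of $v$ receives:

- two owners $t_1,t_2$ with territory $T_v$;
- three additional frames in every station of $T_v$;
- its own copy of each source.

Fix copies $a,a'$ of such nodes $v\neq v'$. Use the station of $v$ as root, and let $T$ be its component in $T_v\cap T_{v'}$. Fix a path in $T$ from each station to the root. Let $W$ consist of the first copies in the additional frames of $a$ in $T$. Let $E$ be the set of pairs of distinct elements of $W$ in equal or adjacent stations.

### Step 2: Exactly unbiased readings

For owners $t$ of $a$ and $t'$ of $a'$, put
$$P(u,u')=\tfrac12\big(P_{tt'}(u,u')+P_{tt'}(u',u)\big),$$
$$V_{tt'}=\operatorname{avg}_{u,u'}P(u,u')+\sum_{e\in E}\hat h_e\big(A_tA_{t'}Y_e-P(e)\big). \tag{7}$$
The average is over the source copies $u$ of $a$ and $u'$ of $a'$. With $\pi_1=1$ and $\pi_2=1-A_{t_1}$, define
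$$Y^{\rm new}_{aa'}=\sum_{j,k}\pi_j\pi'_kV_{t_jt'_k},\qquad Y^{\rm new}_{a\infty}=\Big(\sum_j\pi_jA_{t_j}\Big)\operatorname{avg}_uY_{u\infty}. \tag{8}$$

Let $\mathcal F$ be generated by the readings among the source copies and the *second* copies of the frames of $a,a'$. The coefficients $\hat h$, chosen in Step 4, will be bounded and $\mathcal F$-measurable. The weights $\omega$ are also $\mathcal F$-measurable.

The polynomial multiplying $\hat h_e$ in (8) involves only $\omega$ and readings among *first* copies of frames. These readings are independent of $\mathcal F$. By Lemma 5 and (6), this polynomial has conditional mean zero given $\mathcal F$. Thus (U1) holds with
$$X_a=\big(1-(1-w_{t_1})(1-w_{t_2})\big)\operatorname{avg}_uX_u. \tag{9}$$
Property (U2) follows from disjoint ownership.

### Step 3: The first-order error of the chains

Put $p=P/(A_tA_{t'})$. By (6), its derivative in $\omega$ vanishes at the ideal data. Differentiate there in a direction $\nu$ of the readings, with all $\nu_{u\infty}=0$. We claim that
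$$dp(u,u')=D_\xi(u,u'):=\langle\xi_u,Z_{u'}\rangle+\langle Z_u,\xi_{u'}\rangle,\qquad\langle\xi_u,\infty\rangle=0, \tag{10}$$
for vectors $\xi_u$ linear in $\nu$.

Put $\eta_u=\sum_\beta dc_t(u)_\beta Z_\beta$, and define $\eta'_u$ from $t'$ in the same way. By (4), the ideal chain is $c_t(u)=\langle Z_u,Z_U\rangle B$, where $(U,S)$ is the root relay. It is a linear function of $Z_u$ alone. The root factor therefore contributes a symmetric bilinear form $\langle GZ_u,Z_{u'}\rangle$ to $dp$. Hence
$$\xi_u=\tfrac12(\eta_u+\eta_u'+GZ_u)$$
gives the first equality in (10).

By (3), we have $c_t(u)Y_{S\infty}=Y_{u\infty}$, and a chain started from $\infty$ equals $e_\infty^T$, whatever the readings are. The first fact gives $\langle\eta_u,\infty\rangle=0$. The second gives $G\infty=0$, and so $\langle GZ_u,\infty\rangle=0$. This proves (10).

For each source $u$, take the least-norm affine weights $\lambda_{uw}$ that express $z_u$ through the elements of $W$ in its station. They are bounded, and $Z_u-\sum_w\lambda_{uw}Z_w$ is a multiple of $\infty$.

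The chains of $u$ and of these $w$ agree after their first factor. The contribution of all later factors to $\eta_u$ is thus a common linear function of $Z_u$, and it vanishes at $\infty$. Consequently,
$$\Big\langle\eta_u-\sum_w\lambda_{uw}\eta_w,\;Z_{u'}\Big\rangle=\Big(\nu_{uU_1}-\sum_w\lambda_{uw}\nu_{wU_1}\Big)B_1\langle Z_{S_1},Z_{u'}\rangle .$$
The $\infty$ entry of the row vector is zero. By (3), the other entries of $B_1\langle Z_{S_1},Z\rangle$ do not depend on the last coordinate of $Z$. They are therefore $O(K)$ at $Z=Z_{u'}$.

Define
$$\Theta(\xi)=\operatorname{avg}_{u,u'}\sum_{w,w'}\lambda_{uw}\lambda_{u'w'}D_\xi(w,w').$$
We have shown that
$$\operatorname{avg}_{u,u'}dp(u,u')=\Theta(\xi)+\mathcal R(\nu), \tag{11}$$
where $\mathcal R$ is linear and the absolute values of its coefficients sum to $O(K)$.

### Step 4: The correction coefficients

We prove that, for every family $(\xi_w)_{w\in W}$ with $\langle\xi_w,\infty\rangle=0$,
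$$|\Theta(\xi)|\le CK\Delta,\qquad\text{where }\Delta^2=\sum_{e\in E}D_\xi(e)^2. \tag{12}$$
Write $\xi_w=(0,\zeta_w,\varrho_w+2\zeta_w\cdot z_w)$. Then
$$D_\xi(w,w')=2(z_w-z_{w'})\cdot(\zeta_w-\zeta_{w'})+\varrho_w+\varrho_{w'}.$$
Let $\Delta_g$ be the norm of $D_\xi$ on the pairs in $E$ that lie within station $g$ and its neighbors. Then $\sum_g\Delta_g^2\le C\Delta^2$.

*Local estimate.* For $w$ in station $g$, express $z_w$ by bounded affine weights $\lambda$ and $\lambda'$ on the two additional frames not containing $w$. The array $D_\xi$ is annihilated by $(\delta_w-\lambda)\otimes(\delta_w-\lambda')$. Its only diagonal term there is $D_\xi(w,w)=2\varrho_w$. Hence $|\varrho_w|\le C\Delta_g$.

A bounded complete framework containing a simplex of volume at least $1/n!$ is infinitesimally rigid, with a uniform constant. Apply this to one station, and then to two adjacent stations. We obtain infinitesimal rigid motions $m_g$ with
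$$|\zeta_w-m_g(z_w)|\le C\Delta_g\quad(w\text{ in }g),\qquad\|m_g-m_{g'}\|_{C^1}\le C\Delta_g\quad(g'\text{ adjacent to }g). \tag{13}$$
The last norm is taken within distance $3q$ of the center of $g$.

*Global estimate.* Take a partition of unity $\chi_g$ on $Q$ with bounded gradients, each function supported within $3q/2$ of its center. Put $\zeta=\sum_g\chi_gm_g$. By (13), $\|\operatorname{sym}\nabla\zeta\|_{L^2(Q)}\le C\Delta$.

Korn's inequality [13], on a cube of side comparable to $K$, provides an infinitesimal rigid motion $m$ with
$$\|\nabla(\zeta-m)\|_{L^2(Q)}+K^{-1}\|\zeta-m\|_{L^2(Q)}\le C\|\operatorname{sym}\nabla\zeta\|_{L^2(Q)} .$$
Subtracting $m(z_w)$ from each $\zeta_w$ leaves $D_\xi$ unchanged, so assume $m=0$.

For a source station $g$, let $\bar\zeta_g$ be the mean of $\zeta$ over the part of $Q$ within distance $1$ of its center. By (13), $|\zeta_w|\le|\bar\zeta_g|+C\Delta$ for $w$ in $g$. Averaging over at least $cK^n$ source stations gives
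$$\operatorname{avg}_g|\bar\zeta_g|\le CK^{-n/2}\|\zeta\|_{L^2(Q)}\le C\Delta, \tag{14}$$
because $n\ge2$. Since $|z_w-z_{w'}|\le CK$, this proves (12).

*Choice of $\hat h$.* By (12), the least-norm vector $h^\star$ satisfying
$$\sum_{e\in E}h_e^\star D_\xi(e)=\Theta(\xi)\quad\text{for all such }\xi \tag{15}$$
exists and has $|h^\star|\le CK$.

Chaining (13) through $T$ shows that the map $(\zeta,\varrho)\mapsto D_\xi|_E$ has exactly the infinitesimal rigid motions as its kernel, and has nonzero singular values at least $K^{-C}$. Its rank is unchanged when the points move by $K^{-C}$, since infinitesimal rigid motions remain in the kernel. Its pseudoinverse, and hence $h^\star$, is therefore $K^C$-Lipschitz in the points within that distance. Moreover, $h^\star$ is invariant under rigid motions of the points.

Estimate the points of $W$ and of the sources by (P1), using only $\mathcal F$-measurable readings. Solve (15) at these estimates and clip. This gives $\hat h$ with
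$$|\hat h|\le K^C,\qquad\|\hat h-h^\star\|_2\le K^Cs. \tag{16}$$

### Step 5: Accuracy

The polynomial multiplying $\hat h_e$ in (8) vanishes at the ideal readings for every $\omega$. By Lemma 5 and (S), it is a linear function of the first-copy deviations, up to an $L^2$ error $K^Cs^2$. Those deviations are independent of $\hat h$. By (16), replacing $\hat h$ with $h^\star$ therefore changes (8) by at most $K^Cs^2$ in $L^2$.

After this replacement, $Y^{\rm new}_{aa'}$ is a disjoint polynomial. At the ideal data:

- every $V_{tt'}/(A_tA_{t'})$ equals $\langle Z_v,Z_{v'}\rangle$;
- $\pi_2=0$;
- $\sum_j\pi_jA_{t_j}$ has value $1$ and derivative $0$.

Its differential is thus that of $V_{t_1t_1'}/(A_{t_1}A_{t_1'})$. By (10), (11) and (15), in a direction $\nu$ as in Step 3 this is
$$\Theta(\xi)+\mathcal R(\nu)+\sum_eh_e^\star\big(\nu_e-D_\xi(e)\big)=\sum_eh_e^\star\nu_e+\mathcal R(\nu).$$
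The deviations of the $Y_{u\infty}$ contribute only $K^Cs^2$, because the network is normalized.

Each pair in $E$ meets boundedly many others. By (U2), the sum $\sum_eh_e^\star Y_e$ has standard deviation at most $C|h^\star|s$. Lemma 5 now gives
$$\operatorname{Var}(Y_{aa'}^{\rm new})^{1/2}\le CKs+K^Cs^2,\qquad\|Y^{\rm new}_{a\infty}-1\|_2\le K^Cs^2 .$$
By (2) and (9), in coordinates with origin $z_v$, the three components of $X_a-Z_v$ are at most
$$K^Cs^2,\qquad Cs+K^Cs^2,\qquad CKs+K^Cs^2 .$$
Choose $\gamma$ so that $K^Cs^2\le s/K$. The change of units divides pair readings by $K^2$, and the three components by $1,K,K^2$. This proves part i).

For part ii), repeat the construction with the single node $u$ as one source set and a fresh allocation of frames. Leave unused any frame containing $u$, and use different copies on the two sides. No independence from part i) is needed.

Only (14) changes. Poincaré's inequality on $O(\log K)$ nested cubes gives $|\bar\zeta_g|\le C\Delta\log K$ for a single station. Hence $|h^\star|\le CK\log K$, and the same bounds on mean and variance prove part ii). ∎

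## APPENDIX IV: PROOFS OF THEOREM 1 AND COROLLARY 1

*Proof of Theorem 1.* Let $\ell_k,s_k$ be the scale and accuracy after $k$ rounds of Algorithm 1. Lemmas 1–3 give
$$\ell_ks_k\le C^{k+1}\sigma/R .$$
If $\sigma_0$ is small, every round except possibly the last has $s_{k+1}\le s_k^{1+\gamma/2}$. The smallness hypotheses therefore persist, and the factors $K$ grow doubly exponentially. Each is at most $CH$, so there are at most $C+C\log\log H$ rounds.

The last level has boundedly many nodes. By (P1), we obtain estimates $\hat z_v$ and a rigid motion $\mathcal T$ with $\|\hat z_v-\mathcal Tz_v\|_2\le C\ell s$ in physical units.

Now let $u$ be a node of the level below one already located. Take a relay $(U,S)$ of the upper level in the station to which $u$ would be attached. We can estimate $\langle Z_u,Z_U\rangle$ by Lemma 3 ii) across an averaging step, and by (P1) with bounded $K$ across a range extension. The readings of the upper level estimate $\langle Z_S,Z_U\rangle$.

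Apply (P2) and set $\hat z_u=\sum_{v\ne\infty}\hat b_v\hat z_v$. If $O$ is the linear part of $\mathcal T$, then
$$\hat z_u-\mathcal Tz_u=\sum_{v\neq\infty}\hat b_v(\hat z_v-\mathcal Tz_v)+O\sum_{v\neq\infty}(\hat b_v-b_v)(z_v-z_u).$$
The $\hat b_v$ are bounded. Each descent therefore multiplies the largest $L^2$ error by a constant and adds at most $C\ell_ks_k\log H$.

Finally, if $R_1$ is large, every sensor is linked to all other nodes of a nearby station of the first level. One more use of (P2) locates it. Summing over the levels gives (1). Each level takes polynomial time, since $K\le CH$ and there are at least $cL^n$ sensors. ∎

*Proof of Corollary 1.* Alignment is unaffected by a rigid motion of $\hat{\boldsymbol x}$, so take $\mathcal T$ to be the identity. Put $e_i=\hat x_i-x_i^\star$. Let $b\le CL$ be the bound in (1), and let bars denote averages over anchors.

The cross-covariance of reported and estimated anchor positions is $\Sigma+F$, where $\Sigma\succeq\lambda L^2I$ is the actual covariance. Independence and the zero mean of the $\epsilon_l$ give $\|F\|_2\le CL(b+\tau/\sqrt M)$.

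The optimal orthogonal matrix $O$ maximizes $\operatorname{tr}O^T(\Sigma+F)$. With Frobenius norms,
$$\tfrac12\lambda L^2|O-I|^2\le\operatorname{tr}(I-O)^T\Sigma\le|O-I|\,|F| .$$
The aligned error is $O(e_i-\bar e)+(O-I)(x_i^\star-\bar x^\star)+\bar\epsilon$, and the claim follows. ∎

## APPENDIX V: PROOF OF THEOREM 2

Constants here may depend on $R$. For a link $e=(i,j)$ and a vector field $u$, write $u_e=u_i-u_j$. Put $\theta_e=|x_e^\star|^2\ge1$. We write $|\cdot|_p$ for $\ell^p$ norms over links.

*Part i).* Let $\Pi$ be the orthogonal projection onto the vectors of the form $(2x_e^\star\cdot u_e)_e$, and put $\mu^\perp=\mu-\Pi\mu$.

Korn's inequality for piecewise linear interpolants gives a field $u^0$, linear in $\mu$, with $2x_e^\star\cdot u_e^0=(\Pi\mu)_e$ and $\sum_e|u_e^0|^2\le C|\mu|^2$. Each $u_e^0$ is thus Gaussian with variance $O(\sigma^2)$. Translate $u^0$ to vanish at the first anchor, and reset it to zero at the other two. Then
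$$\mathbb E\big|\Phi(\boldsymbol x^\star+u^0)-|\mu^\perp|^2\big|\le C(\sigma^3L^2+\sigma^2).$$
The rank of $\Pi$ is of order $L^2$. For large $L$, Markov's and Chebyshev's inequalities show that, with probability at least $1/2$,
$$\min\Phi\le|\mu^\perp|^2+C\sigma^3L^2,\qquad c\sigma L\le|\Pi\mu|\le|\mu|\le C\sigma L,$$
$$|\mu^\perp|_3+|\Pi\mu|_3\le C\sigma L^{2/3},\qquad|\theta\cdot\mu|\le C\sigma L .$$

On this event, take any minimizer $\boldsymbol x^\Diamond$ and any rigid motion $\mathcal T$. Put $u_i=\mathcal T^{-1}x_i^\Diamond-x_i^\star$, and
$$f_e=|u_e|^2,\qquad r_e=|x_e^\Diamond|^2-\theta_e=2x_e^\star\cdot u_e+f_e,\qquad V=|f|_1+\sigma^2L^2 .$$
Comparison with $\boldsymbol x^\star$ gives $|r|\le2|\mu|$. Hence $|f|^2\le CV$ and $|f|_{3/2}\le CV^{2/3}$. By Hölder's inequality,
$$|f\cdot\mu^\perp|+|f\cdot\Pi\mu|\le C\sigma^{1/3}V .$$
Since $\Phi(\boldsymbol x^\Diamond)=|r-\Pi\mu|^2-2f\cdot\mu^\perp+|\mu^\perp|^2$, we get $|r-\Pi\mu|^2\le C\sigma^{1/3}V$. Therefore
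$$c\sigma^2L^2\le|\Pi\mu|^2=(\Pi\mu-r)\cdot\Pi\mu+r\cdot\Pi\mu\le C\sigma^{1/6}V+C\sigma L\,|f|_1^{1/2}.$$
For small $\sigma$ this forces $|f|_1\ge cV$.

Differentiate $\Phi$ along the dilation of the non-anchor positions about the origin. Only $O(1)$ links meet the anchors, so stationarity gives $|(r-\mu)\cdot(\theta+r)|\le CL^{3/2}$. Using $(r-\mu)\cdot r=(r-\Pi\mu)\cdot r-f\cdot\mu^\perp$, we obtain
$$|\theta\cdot r|\le C\sigma^{1/6}V+CL^{3/2}.$$
On the other hand,
$$\theta\cdot r=\theta\cdot f+2\sum_iu_i\cdot\sum_{j:(i,j)\in\mathcal E}\theta_{ij}(x_i^\star-x_j^\star),\qquad\theta\cdot f\ge cV .$$
By symmetry, the inner sum vanishes unless $i$ is within distance $R$ of $\partial\Omega$. For small $\sigma$ and large $L$, the sum of $|u_i|$ over these $O(L)$ sensors is therefore at least $c\sigma^2L^2$. This proves part i).

*Part ii).* Let $x_o^\star$ be a sensor nearest the center of $\Omega$, and put
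$$\psi(x)=\max\Big\{0,\;1-\frac{\log(1+|x-x_o^\star|)}{\log(L/4)}\Big\},\qquad a=c_1\sigma\sqrt{\log L}.$$
Move each sensor by $a\psi(x_i^\star)e_1$. This displacement vanishes near $\partial\Omega$, and its Lipschitz constant tends to zero as $L\to\infty$. Since $R^2$ is not an integer, it preserves the graph and Assumption 1 for large $L$.

A link at distance $t$ from $x_o^\star$ changes its squared length by at most $Ca/((1+t)\log L)$. The Kullback–Leibler divergence between the two data distributions is thus at most $Ca^2/(\sigma^2\log L)=Cc_1^2$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/2$.

The two positions of sensor $o$ are $a$ apart. Under one of the two deployments, any estimator therefore misses it by at least $a/2$ with probability at least $1/4$. ∎
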